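# Sharp Positivity Thresholds for Order-Free Efficient Inference in Finite-State Nested Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed strictly positive law, Wei (2026) decomposed the tangent space of a finite-state nested Markov model by districts and obtained efficient estimators of intervention means. We determine how close to the boundary this theory remains valid. Let $\delta$ be the smallest cell probability in the joint table of a district and its parents. On every acyclic directed mixed graph (ADMG), the projection onto a district's score space varies at rate $O(\delta^{-3/2})$ in the Fisher metric. Efficient estimation from $n$ observations is possible whenever $n\delta^3\to\infty$ and the efficiency bound is at least of order $\delta$. The constants depend only on the number of vertices, so the law, the state spaces and the target may change with $n$. A graph on seven binary vertices shows that both exponents are exact.

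If the law stays within a constant factor of the product of its marginals and the assigned treatment values are not rare, the threshold falls to $n\delta\asymp\log n$. This is also sharp, and it admits models of dimension up to order $n/\log n$. One estimator, without tuning parameters, attains both thresholds.

## 1. Introduction

Equality constraints can lower the efficiency bound for an identified causal effect. An estimator realizes the gain by projecting onto the tangent space of the model, which must itself be estimated. Near the boundary of the simplex, a change of law too small to detect may rotate that space substantially. This paper measures the rotation and finds the sample size at which the gain becomes available.

The nested Markov model of Richardson, Evans, Robins and Shpitser [13] builds on the district factorization of Tian and Pearl [16]. Evans and Richardson [6] gave its smooth finite-state parameterization. Efficiency theory is available for mb-shielded graphs [2], conditional independence models [12] and models with a single Verma constraint [10].

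The closest work is that of Wei [17]. For every finite-state ADMG, it proves that the tangent space is an orthogonal sum over districts, computes the projection by Gram matrices, and constructs efficient estimators. The law and state spaces are fixed, and the constants come from compactness. Vanishing fixing divisors and growing support are expressly outside its scope.

Small probabilities have been studied for covariate adjustment, both through weak overlap [8] and through covariates with many levels [18]. Higher-order bias corrections for smooth functionals are developed in [3, 14]. Our question concerns the additional cost of exploiting nested constraints. The mechanism behind our lower bound is related to the connection between curvature and weak identification in [1].

**Contributions.** We take the fixed-law decomposition from [17] and establish the following.

1. *Uniform tangent geometry (Theorem 3.3).* We give a stable formula for the projection and bound its variation by $\delta^{-3/2}$. The exponent does not depend on the graph.
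2. *Efficiency with vanishing cells (Theorem 5.2).* The fixed-law hypothesis is replaced by $n\delta^3\to\infty$, on arbitrary finite state spaces. On fixed state spaces, maximum likelihood also works under this condition (Corollary 5.3).
3. *A matching obstruction (Theorem 5.4).* On one explicit graph, uniformly efficient estimation is possible if and only if $n\delta^3\to\infty$. Below the threshold, valid confidence intervals must exceed the efficient length by an unbounded factor.
4. *A second sharp threshold (Theorem 5.5).* Under bounded dependence, order $\log n$ expected observations per cell are sufficient and, in general, necessary.

**Organization.** Section 2 fixes the model and targets. Section 3 develops the geometry, and Section 4 presents the extremal example. Section 5 treats estimation, and Section 6 discusses scope. All proofs are in Appendix A.

## 2. Finite-state nested Markov setup

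### 2.1 Reachable kernels

Let $\mathcal G$ be an ADMG whose vertex set $V$ has at most $m$ elements. Each state space $\mathcal X_v$ is finite. For $S\subseteq V$, put $S^+=S\cup\operatorname{pa}(S)$.

The *districts* of $S$ are the bidirected components of the subgraph induced on $S$. A vertex of $S$ is *sterile* if it has no child in $S$. The *reachable* sets are generated from $V$ by deleting a sterile vertex or passing to a district. A reachable set $C$ with exactly one district is *intrinsic*, and its sterile vertices form its *head* $H(C)$. The letter $D$ always denotes a district of $V$.

A law $P$ belongs to the positive nested model $\mathcal N_+(\mathcal G)$ if and only if there are positive functions $q_S(x_{S^+})$, indexed by the reachable sets, such that $q_V=p$, $q_\varnothing=1$ and
$$
q_S=\prod_{C\text{ a district of }S}q_C,\qquad
\sum_{x_v}q_S=q_{S\setminus v}\quad(v\text{ sterile in }S).
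\tag{2.1}
$$
This is the recursive factorization of [6, Definition 3.3]. The kernel $q_S$ does not depend on how $S$ is reached; see [13, Theorem 31] and [17, Proposition 2.1].

Fix any topological order of the vertices. No order on the districts is needed. Telescoping (2.1) gives the formulas of [16],
$$
q_C=\prod_{v\in C}\frac{q_{S_{\le v}}}{q_{S_{<v}}}\quad(C\text{ a district of }S),
\qquad
q_D=\prod_{v\in D}p(x_v\mid x_{D^+_{<v}}).
\tag{2.2}
$$

### 2.2 Targets, scores and the positivity level

The node, edge and path-specific targets (I1)–(I3) of [17, Section 5] have the common form
$$
\Psi(P)=\sum_{x_{V_I}}g(x_{V_I})\prod_{C\text{ a district of }V_I}
q_C\bigl(x_{C^+\cap V_I},\,a_C\bigr).
\tag{2.3}
$$
Here every district $C$ of the active set $V_I$ is intrinsic, and $a_C$ assigns fixed values to the vertices in $C^+\setminus V_I$. We assume $|g|\le1$.

Let $\mathcal S_D$ be the space of scores of model paths that change only $q_D$. By [17, Section 3], the tangent space is the orthogonal sum of the $\mathcal S_D$. The canonical gradient and efficiency bound are therefore
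$$
\phi=\sum_D\phi_D,\qquad \phi_D\in\mathcal S_D,\qquad \sigma^2=\sum_DP\phi_D^2 .
$$
By (2.2), $\mathcal S_D$ lies in the range of the orthogonal projection
$$
\Lambda_Df=\sum_{v\in D}\bigl\{E(f\mid X_{D^+_{\le v}})-E(f\mid X_{D^+_{<v}})\bigr\}.
$$

A *family table* is an array on some $\mathcal X_{D^+}$. Let $z_0=(p_{D^+})_D$ be the tuple of family margins of $P$. Its smallest entry is the *positivity level* $\delta=\delta(P)$.

Arithmetic on tuples of tables is entrywise. We write $\langle f,z\rangle$ for the sum of all entries of $fz$, and put $\|f\|^2=\langle|f|^2,z_0\rangle$. Identifying $\phi$ with $(\phi_D)_D$ gives $\|\phi\|=\sigma$. We will repeatedly use
$$
\|f\|_\infty\le\delta^{-1/2}\|f\|,\qquad
\|z/z_0\|\le\delta^{-1/2}\|z\|_1 .
\tag{2.4}
$$
Positive constants $c$ and $K$ depend only on $m$ unless stated otherwise. The value of $K$ may change between occurrences.

## 3. Uniform tangent geometry

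### 3.1 Repairing a family table

We first convert an arbitrary table $z$ on $\mathcal X_{D^+}$ into arrays satisfying (2.1). Let $\nu_v$ be its normalized one-dimensional margins, and put $\nu_B=\prod_{v\in B}\nu_v$. Let $Q(z)$ be the second product in (2.2), computed from $z$, and let $e(z)=z/Q(z)$.

For each intrinsic $C\subseteq D$, fix a sequence of reductions from $D$ to $C$. Apply it to $Q(z)$, using summation for a deletion and the first formula of (2.2) for a passage to a district. Average the result over the coordinates outside $C^+$ with weights $\nu_v$, and call it $r_C$.

Write $\Sigma_h$ for summation over $x_h$. Starting from $k_\varnothing=1$, define
$$
k_C=\Bigl\{\prod_{h\in H(C)}(I-\nu_h\Sigma_h)\Bigr\}r_C
-\sum_{\varnothing\ne B\subseteq H(C)}(-1)^{|B|}\nu_B\,k_{C\setminus B}.
\tag{3.1}
$$
For a reachable set that is not intrinsic, $k_S$ is the product over its districts. This is a variant of the Möbius construction in [6], with margins replacing corner states.

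Set $\rho_D(z)=e(z)k_D$. For a tuple $z=(z_D)$, put $\rho(z)=(\rho_D(z_D))_D$, and let $F(z)$ be (2.3) with each $q_C$ replaced by $k_C$. Both maps are rational, so they accept complex arguments.

**Lemma 3.1 (Retraction).**

1. The arrays $k_S$ satisfy (2.1) wherever they are defined.
2. If $z_D>0$ and $Q(z_D)$ is the $D$-kernel of a law in $\mathcal N_+(\mathcal G)$, the arrays built from $z_D$ are kernels of that law. In particular, $\rho(z_0)=z_0$ and $F(z_0)=\Psi(P)$.
3. On real tuples near $z_0$, we have $\rho\circ\rho=\rho$ and $F\circ\rho=F$.

The repaired arrays may be negative when $z$ is close to $z_0$ in relative terms. Their derivatives can nevertheless be controlled uniformly.

From now on, $\mathbb D$ denotes differentiation in $\zeta$, where $z=z_0(1+\zeta)$. For a tuple $u$, let $[u]=\sum_D|u_D|$, regarded as a function on $\mathcal X_V$.

**Proposition 3.2 (Uniform derivative bounds).** There is $c\le1/2$ such that $\rho$ and $F$ are holomorphic on $\|\zeta\|_\infty<c$. Throughout this set,
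$$
\|u'\,\mathbb D\rho[u]\|_1+\|\mathbb D^2\rho[u,u']\|_1+|\mathbb D^2F[u,u']|
\le K\|u\|_\mu\|u'\|_\mu .
\tag{3.2}
$$
Here $\|u\|_\mu^2=\mu([u]^2)$, and $\mu$ is a probability measure on $\mathcal X_V$ determined by $P$ and the target.

### 3.2 Stable metric projection

For a positive tuple $y$, let $J(y)$ be the Jacobian of $\rho$ and $\gamma(y)$ the gradient of $F$, both with respect to the table entries. Define
$$
R_yf=\frac{J(y)(yf)}{y},\qquad R_y^*=J(y)^\top,\qquad
\phi_y=(I+R_y^*-R_y)^{-1}\gamma(y).
\tag{3.3}
$$
The operator $R_y^*$ is the adjoint of $R_y$ in $L_2(y)$. Thus $R_y^*-R_y$ is skew-adjoint, and the inverse in (3.3) always exists and has norm at most one in $L_2(y)$. This holds even when $y$ is outside the model.

The device of turning an oblique projection into an orthogonal one in this way is due to Kerzman and Stein [7]. Write $R=R_{z_0}$, and let $R_D$ be its block for district $D$.

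**Theorem 3.3 (Uniform district projection).** Let $P\in\mathcal N_+(\mathcal G)$, and let $y=z_0(1+\zeta)$ with $\zeta$ real and $\|\zeta\|_\infty<c$.

1. The orthogonal projection onto $\mathcal S_D$ is
$$\Pi_{D,P}=R_D(I+R_D-R_D^*)^{-1}\Lambda_D ,$$
and $\phi_{z_0}=\phi$.
2. With $\Delta=\|\zeta\|_\mu/\delta$,
$$
\|\phi_y-\phi\|+\|R^*(\phi_y-\phi)\|\le K\Delta(1+\Delta)(\sigma+\sqrt\delta).
\tag{3.4}
$$
3. If $y$ consists of the family margins of $P'\in\mathcal N_+(\mathcal G)$, then, as operators on $L_2(p_{D^+})$,
$$
\|\Pi_{D,P'}-\Pi_{D,P}\|\le K\delta^{-1}\|\zeta\|_\infty\le K\delta^{-3/2}\|\zeta\|.
\tag{3.5}
$$

In a DAG, $\Pi_{D,P}=\Lambda_D$, and the first inequality holds without $\delta^{-1}$. The next section shows that constraints inside a district can make this factor necessary.

## 4. An exact seven-vertex counterexample

Let $\mathcal G_7$ have vertices $Z_1,Z_2,Z_3,Z_4,A,Y_1,Y_2$. Its directed edges are $Z_i\to A$ for all $i$, together with $A\to Y_1$ and $A\to Y_2$. Its bidirected edges are
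$$
Z_1\leftrightarrow Z_3\leftrightarrow Z_2\leftrightarrow Z_4\leftrightarrow Z_1,\qquad
Z_1\leftrightarrow Y_1\leftrightarrow Z_3,\qquad
Z_2\leftrightarrow Y_2\leftrightarrow Z_4 .
$$
The districts are $\{A\}$ and $D=V\setminus\{A\}$. The treatment $A$ takes values in $\{0,1\}$, and all other variables take values in $\{-1,1\}$. The target is
$$\Psi=E\{Y_1Z_1\mid\operatorname{do}(A=1)\}.$$

Put $\chi=z_1z_2z_3z_4$ and let $0<\varepsilon\le1/2$. Given the $Z_i$, let $A=1$ have probability $\varepsilon$ when $\chi=1$ and probability $1/2$ when $\chi=-1$. Complete the definition of $P_{t,u}$ by
$$
q_D=\frac{\{1+(1-2\varepsilon)\chi\}(1+a u\,y_1z_1+a t\,y_2z_2)+a ut\,y_1y_2z_1z_2}{64}.
\tag{4.1}
$$

**Proposition 4.1.** Whenever (4.1) is positive, $P_{t,u}\in\mathcal N_+(\mathcal G_7)$ and $\Psi(P_{t,u})=u$. Suppose $t,u\in[0,1/2]$ and $tu=0$. Then:

1. The positivity level is at least $\varepsilon/128$, and the chi-square divergence from $P_{0,0}$ is at most $2\varepsilon(t^2+u^2)$.
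2. We have $\sigma^2(P_{0,u})\ge1/(2\varepsilon)$. If $t=b\varepsilon$ with $b\ge3$, then
$$
\frac1{b^2\varepsilon}\le\sigma^2(P_{t,0})\le\frac8{b^2\varepsilon}.
$$
3. For $P=P_{0,0}$ and $P'=P_{8\varepsilon,0}$, all three quantities in (3.5) are of order one as $\varepsilon\to0$.

The Verma constraints allow the product $tu$ to be measured very accurately on the rare event $\chi=-1$. That measurement improves the efficiency bound for $u$ once $t$ is of order $\varepsilon$. However, $t$ can be learned only to accuracy $(n\varepsilon)^{-1/2}$. These two scales agree when $n\varepsilon^3\asymp1$.

## 5. Consequences for efficient inference

Let $X_1,\dots,X_n$ be i.i.d. from $P\in\mathcal N_+(\mathcal G)$. The number $m$ is fixed. The graph, state spaces, law and target may all depend on $n$. An estimator $T_n$ is *efficient* along such a sequence if
$$
T_n-\Psi(P)=\mathbb P_n\phi+o_p(\sigma/\sqrt n).
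$$

### 5.1 A weighted one-step estimator

For a subsample of size $r$, define complex weights by
$$
\prod_{i=1}^r(1+w_it)=\sum_{j=0}^r\frac{t^j}{j!}.
\tag{5.1}
$$

**Lemma 5.1 (Moment cancellation).** These weights satisfy $\sum_iw_i=1$ and $|w_i|\le5/r$. If $U_1,\dots,U_r$ are bounded, centered, i.i.d. random vectors, then $Eh(\sum_iw_iU_i)=h(0)$ for every polynomial $h$ of degree at most $r$.

We claim no novelty for this device. Stefanski [15] removed bias through complex arguments, and the numbers $w_i$ occur as complex step sizes in numerical integration [11].

Split the sample into two halves. Let $y$ be the empirical family tables of one half. Let $\bar z$ be those of the other half, and let $\tilde z$ be their version with the weights (5.1). Form
$$
\operatorname{Re}\bigl\{F(\tilde z)+\langle\phi_y,\bar z-\rho(\tilde z)\rangle\bigr\}.
\tag{5.2}
$$
Exchange the halves, and average the two results in proportion to the sizes of the samples defining $\bar z$. Call the average $\widehat\Psi$. Put $\widehat\sigma^2=\langle\phi_y^2,y\rangle$, using either half. If a required denominator vanishes, set $\widehat\Psi=0$ and $\widehat\sigma=1$.

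### 5.2 The cube-root threshold

**Theorem 5.2 (Efficiency with vanishing cells).** If $n\delta^3\to\infty$, then
$$
\widehat\Psi-\Psi(P)=\mathbb P_n\phi+O_p\Bigl(\frac{\sigma+\sqrt\delta}{n\delta^{3/2}}\Bigr),
\qquad
\widehat\sigma-\sigma=O_p\Bigl(\frac{\sigma+\sqrt\delta}{\sqrt{n\delta^3}}\Bigr).
\tag{5.3}
$$
If also $\delta=O(\sigma^2)$, then $\widehat\Psi$ is efficient and
$$\sqrt n\,\{\widehat\Psi-\Psi(P)\}/\widehat\sigma\rightsquigarrow N(0,1).$$
The same conclusions hold with equal weights in place of (5.1).

At a fixed law with $\sigma>0$, both hypotheses hold automatically. The theorem thus contains the conclusion of [17] that these targets can be estimated efficiently. The next result applies directly to the coherent one-step estimator of that paper.

**Corollary 5.3 (Coherent fits and maximum likelihood).** Suppose the state spaces are fixed and $n\delta^3\to\infty$. Let $\widehat P\in\mathcal N_+(\mathcal G)$ have family margins $y$ with $\|y/z_0-1\|=O_p(n^{-1/2})$. Then $\Psi(\widehat P)+\mathbb P_n\phi_{\widehat P}$ satisfies the first expansion in (5.3). So does the maximum likelihood plug-in estimator, which exists with probability tending to one.

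**Theorem 5.4 (Necessity).** Consider the graph and target of Section 4. Let $\delta_n\to0$, and let $\mathcal P_n$ consist of the model laws with $\delta(P)\ge\delta_n$ and $\sigma(P)\ge1$.

1. An estimator that is efficient along every sequence of laws in $\mathcal P_n$ exists if and only if $n\delta_n^3\to\infty$.
2. If $n\delta_n^3\to0$, there are $P^{(n)}\in\mathcal P_n$ and $L_n\to\infty$ with the following property. Every confidence interval with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P_n$, has length at least $L_n\sigma(P^{(n)})/\sqrt n$ with $P^{(n)}$-probability at least $1-2\alpha-o(1)$.

### 5.3 Bounded dependence

Cells can also be small simply because variables have many states. Say that the problem has *dependence at most $\kappa$* if
$$
\kappa^{-1}\le\frac{p(x_V)}{\prod_vp(x_v)}\le\kappa\qquad\text{for all }x_V,
$$
and every value assigned in (2.3) has marginal probability at least $1/\kappa$.

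**Theorem 5.5 (The logarithmic threshold).**

1. There is $K_0=K_0(m,\kappa)$ such that, under dependence at most $\kappa$ and $n\delta\ge K_0\log n$,
$$
\widehat\Psi-\Psi(P)=\mathbb P_n\phi+O_p\Bigl(\frac1{n\sqrt\delta}\Bigr),\qquad
\widehat\sigma-\sigma=O_p\Bigl(\frac1{\sqrt{n\delta}}\Bigr),\qquad \sigma=O(1).
$$
If $\sigma$ is bounded away from zero, efficiency and the studentized normal limit follow.
2. Consider the DAG $W\to A\to Y$, $W\to Y$, where $W$ has $k$ states and $A,Y$ are binary. Let $\Psi=E\{Y\mid\operatorname{do}(A=1)\}$. For every $\beta\in(0,1/2]$ there is $c_\beta>0$ such that, for all large $n\le c_\beta k\log n$,
$$
\inf_{T_n}\sup_P\Pr{}_P\bigl(|T_n-\Psi(P)|\ge n^{-\beta}\bigr)\ge\tfrac13 .
$$
The supremum is over laws with dependence at most $9$ and $\delta\ge1/(8k)$.

With nearly uniform marginals, $1/\delta$ has the order of the model dimension $d$. Part 1 then permits $d$ to be a small multiple of $n/\log n$. The estimator does not use $\kappa$ or $\delta$.

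## 6. Discussion

**What the theory establishes.** Efficient inference in finite-state nested Markov models extends to laws approaching the boundary and to growing state spaces. For a guarantee covering all graphs, the exact positivity scale is $n^{-1/3}$. Under bounded dependence it is $(\log n)/n$. In particular, every cell may be observed polynomially many times while the efficiency bound remains unattainable uniformly.

**Limits and extensions.** The lower bounds concern particular graphs and targets, and others may have smaller thresholds. We do not classify them. The number of vertices is bounded, and zero cells are excluded. The mixture targets and targeting flow of [17] are not analysed here. The estimator $\widehat\Psi$ need not be a substitution estimator.

## Appendix A. Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.**

*Step 1: reduction to intrinsic sets.* Let $v$ be sterile in $S$, and let $C$ be its district in $S$. No other district factor of $S$ depends on $x_v$. The districts of $S\setminus v$ are those other districts together with the districts of $C\setminus v$.

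By induction along a sequence of reductions, every intrinsic subset of $D$ can therefore be reached from $D$, as the construction requires. Also, when kernels are defined by district products, the marginalization identity for $C$ implies the one for $S$. In particular, positive kernel systems chosen separately in each district combine into a model law.

*Step 2: marginalization.* Induct on the size of the set, and sum (3.1) over $x_h$ for $h\in H(C)$. The first term vanishes. For nonempty $B\subseteq H(C)\setminus h$, the terms indexed by $B$ and $B\cup\{h\}$ give $\nu_Bk_{C\setminus(B\cup\{h\})}$ with opposite signs. Only $B=\{h\}$ remains, and it contributes $k_{C\setminus h}$. This proves part 1.

*Step 3: model tables.* Under the hypothesis of part 2, (2.2) gives $r_C=q_C$. The first term of (3.1) becomes $\sum_{B\subseteq H(C)}(-1)^{|B|}\nu_Bq_{C\setminus B}$. Induction yields $k_C=q_C$.

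*Step 4: idempotence.* For real $z$ near $z_0$, every $k_S$ is positive by continuity, so these arrays are the kernels of a model law. The kernel $k_D$ is a product of conditionals for the vertices of $D$, given their predecessors in $D^+$. The factor $e(z_D)$ is a constant times such a product for $D^+\setminus D$. Hence $Q(\rho_D(z_D))=k_D$. By part 2, repairing $\rho(z)$ returns the same kernels. This proves part 3. ∎

**Proof of Proposition 3.2.**

*Step 1: domination rules.* Regard every array as a function on $\mathcal X_V$. Say that a holomorphic array $f(\zeta)$ is *dominated* by a positive array $M$ if, for some stochastic matrix $T$ on $\mathcal X_V$,
$$
|f|\le KM,\qquad |\mathbb Df[u]|\le KM\,T[u],\qquad
|\mathbb D^2f[u,u']|\le KM\,T\bigl(T[u]\cdot T[u']\bigr).
\tag{A.1}
$$
The inequalities must hold pointwise, for all $\zeta$ in a polydisc about zero. Neither $M$ nor $T$ depends on $\zeta$. Averaging $T$ with boundedly many other stochastic matrices, including $I$, changes only $K$.

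The table $p_{D^+}(1+\zeta_D)$ is dominated by $p_{D^+}$, with $T=I$. Direct differentiation gives four rules.

- Sums and products are dominated by the sums and products of their majorants. Multiplication by a fixed array of modulus at most one preserves a majorant.
- The array $\sum_{x_v}f$ is dominated by $\sum_{x_v}M$. Include in the average the matrix $ST$, where $S$ averages over $x_v$ with weights proportional to $M$.
- Setting a coordinate to a fixed value preserves domination. Include $ST$, where $S$ performs the substitution.
- If $f(0)=M$, then $|f|\ge M/2$ on a smaller polydisc whose radius depends only on the previous constants. There $1/f$ is dominated by $1/M$.

The construction uses a number of array operations bounded in terms of $m$. The final radius and constants thus depend only on $m$.

*Step 2: the majorants have bounded mass.* The arrays $\nu_v$, $e$ and $r_C$ are formed without subtraction, so each is dominated by its value at zero. No further divisions occur. Evaluating $\nu_B$ at $z_0$, we see that $k_C$ is dominated by
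$$
M_C=\sum_{B\subseteq H(C)}\nu_Bq_{C\setminus B}
+\sum_{\varnothing\ne B\subseteq H(C)}\nu_BM_{C\setminus B},
$$
where $M_S$ is the product over the districts of $S$.

Call an array *sequential on $S$* if it is a product over $v\in S$ of conditional mass functions for $x_v$ given earlier coordinates. Each $q_S$ and $\nu_S$ is sequential on $S$. Products of sequential arrays on disjoint sets are sequential on the union. By induction, $M_S$ is a sum of at most $K$ sequential arrays on $S$.

The majorant $e(p_{D^+})M_D$ of $\rho_D$ is consequently a sum of at most $K$ probability mass functions on $\mathcal X_{D^+}$. Likewise, the product of the majorants in (2.3) has total mass at most $K$. Hence $F$ is dominated by $1$.

*Step 3: integration.* Let $\lambda_D$ be the probability measure proportional to
$$e(p_{D^+})M_D\prod_{v\notin D^+}p(x_v).$$
For $\lambda=\lambda_D$, the Cauchy–Schwarz and Jensen inequalities give
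$$
\lambda\bigl([u']\,T[u]\bigr)\le\|u'\|_\lambda\|u\|_{\lambda T},\qquad
\lambda T\bigl(T[u]\,T[u']\bigr)\le\|u\|_{\lambda T^2}\|u'\|_{\lambda T^2}.
$$
Take $\mu$ to be the average of the measures $\lambda_D$, $\lambda_DT$ and $\lambda_DT^2$ over all districts. Integrating (A.1) proves (3.2). ∎

**Proof of Theorem 3.3.**

*Step 1: the retraction and its range.* Write $\gamma=\gamma(z_0)$. Differentiating Lemma 3.1(3) gives $R^2=R$ and $R^*\gamma=\gamma$.

Near $p_{D^+}$, the image of $\rho_D$ consists of fixed points. These are the products of a model $D$-kernel, a positive constant, and arbitrary conditionals for $D^+\setminus D$. Taking logarithmic derivatives gives
$$\operatorname{ran}R_D=\mathcal S_D\oplus^\perp\ker\Lambda_D$$
inside $L_2(p_{D^+})$. On these fixed points, $F$ equals the target determined by the district kernels. If $\Pi$ is the orthogonal projection onto $\operatorname{ran}R$, it follows that $\Pi\gamma=\phi$. Also, $\Pi_{D,P}$ is the $D$-block of $\Pi$ composed with $\Lambda_D$.

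*Step 2: the Kerzman–Stein identity.* Since $\Pi R=R$ and $\Pi R^*=\Pi$,
$$\Pi(I+R-R^*)=R.$$
Put $G=I+R^*-R$. Taking adjoints gives $G\Pi=R^*$, so $G\phi=\gamma$. This proves part 1.

We also have $R^*\phi=R^*\Pi\gamma=\gamma$. Applying the same identity to the idempotent $R^*$ shows that $R^*G^{-1}$ is an orthogonal projection. Thus
$$
\|R^*f\|\le\|Gf\|.
\tag{A.2}
$$

*Step 3: perturbation.* Write $J=J(z_0)$ and $\omega=\|\zeta\|_\mu$. Then
$$
(R_y-R)f=\frac{J(y)(z_0\zeta f)+\{J(y)-J\}(z_0f)-\zeta J(z_0f)}{y}.
\tag{A.3}
$$
By (3.2), each term in the numerator has $\ell_1$ norm at most $K\omega\|f\|_\infty$. Hence (2.4) gives $\|R_y-R\|\le K\Delta$.

The operator $R_y^*-R^*$ is the $L_2(z_0)$-adjoint of $f\mapsto\{J(y)-J\}(z_0f)/z_0$, so it obeys the same bound. The bound on $\mathbb D^2F$ gives
$$\|\gamma(y)-\gamma\|\le K\omega/\sqrt\delta=K\Delta\sqrt\delta .$$

Put $G_y=I+R_y^*-R_y$. Since $1/2\le y/z_0\le3/2$, we have $\|G_y^{-1}\|\le2$. The identities
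$$
\begin{aligned}
G_y(\phi_y-\phi)&=\gamma(y)-\gamma-(G_y-G)\phi,\\
G(\phi_y-\phi)&=\gamma(y)-\gamma-(G_y-G)\phi_y
\end{aligned}
\tag{A.4}
$$
now prove part 2. The first bounds $\|\phi_y-\phi\|$ by $K\Delta(\sigma+\sqrt\delta)$. The second, together with (A.2), bounds $\|R^*(\phi_y-\phi)\|$.

*Step 4: two model laws.* Let $\Pi_y$ be the $L_2(y)$-projection onto $\operatorname{ran}R_y$. Applying Step 2 at both laws gives
$$
(I-\Pi_y)\Pi=(I-\Pi_y)(R-R_y)\Pi,\qquad
\Pi_y(I-\Pi)=G_y^{-1}(R_y^*-R^*)(I-\Pi).
$$
Therefore $\|\Pi_y-\Pi\|\le K\Delta\le K\|\zeta\|_\infty/\delta$.

For any conditioning field $\mathcal F$ on a family table,
$$
E_{P'}(f\mid\mathcal F)-E_P(f\mid\mathcal F)
=\frac{E_P[\zeta_D\{f-E_P(f\mid\mathcal F)\}\mid\mathcal F]}{1+E_P(\zeta_D\mid\mathcal F)}.
$$
Thus $\Lambda_D$ changes by at most $K\|\zeta\|_\infty$ in operator norm. Step 1 and (2.4) give (3.5). ∎

### A.2 Proofs in Section 4

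**Proof of Proposition 4.1.**

*Step 1: membership.* There is no directed edge within $D$, so every subset of $D$ is reachable. For sign-valued variables, its margins factor over districts exactly when every product moment factors over the connected components of its index set, as in [4].

The nonconstant moments of (4.1) can be nonzero only on the five connected sets
$$
Z_1Z_2Z_3Z_4,\quad Y_1Z_1,\quad Y_2Z_2,\quad Y_1Z_2Z_3Z_4,\quad Y_2Z_1Z_3Z_4,
$$
and on $Y_1Z_1Y_2Z_2$. Among the five sets, only $Y_1Z_1$ and $Y_2Z_2$ are disjoint. The moment of their union is $aut$, which is the product of their moments. Margins omitting both outcomes do not depend on $a$.

Step 1 of the proof of Lemma 3.1 now gives model membership. The coefficient of $y_1z_1$ gives $\Psi=u$.

*Step 2: cell probabilities.* We have $\Pr(\chi=-1)=\varepsilon$ and $\Pr(A=1)\le3\varepsilon/2$. Every cell of $P_{0,0}$ has mass at least $\varepsilon/64$, and some cells attain that value. When $tu=0$, the likelihood ratio with respect to $P_{0,0}$ is $1+A(uY_1Z_1+tY_2Z_2)$. Part 1 follows.

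*Step 3: a gradient from the constraints.* Let $E_1$ denote expectation under $q_D(\cdot\mid A=1)$. Throughout the model, the missing bidirected edges imply
$$
E_1\{Y_1Y_2(Z_1Z_2-Z_3Z_4)\}=\Psi\,E_1(Y_2Z_2)-E_1(Y_1Z_3)\,E_1(Y_2Z_4).
$$
The integrand on the left is $2Y_1Y_2Z_1Z_2\mathbf 1\{\chi=-1\}$. Under $P_{t,0}$, it has mean zero given $(Z,A)$. Also, $q_D=p(z)p(y\mid z,a)$. Differentiating along any model path through $P_{t,0}$ with score $s$ therefore gives
$$
t\,\dot\Psi=P_{t,0}(hs),\qquad h=4AY_1Y_2Z_1Z_2\mathbf 1\{\chi=-1\}.
\tag{A.5}
$$
Since $P_{t,0}h^2=8\varepsilon$, we obtain $\sigma^2(P_{t,0})\le8\varepsilon/t^2$.

*Step 4: lower bounds on the variance.* Put $\pi(1)=1-\varepsilon$ and $\pi(-1)=\varepsilon$. At $(t,0)$, the score for $u$ is
$$
s_t=AY_1Z_1\,\frac{1+tY_2Z_2/\{2\pi(\chi)\}}{1+tY_2Z_2}.
$$
Its second moment is at most
$$
2P_{0,0}\Bigl[A\Bigl\{1+\frac{t^2}{4\pi(\chi)^2}\Bigr\}\Bigr]\le4\varepsilon+\frac{t^2}{4\varepsilon}\le b^2\varepsilon .
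$$
At $(0,u)$, the information for $u$ is $\Pr(A=1)/(1-u^2)\le2\varepsilon$. Since $\partial_u\Psi=1$, Cauchy–Schwarz completes part 2.

*Step 5: rotation.* By (A.5), $\Pi_{D,P}h=0$. At $P'$, projection onto $s_t\in\mathcal S_D$ gives
$$\|\Pi_{D,P'}h\|_{L_2(P')}\ge t/(8\sqrt\varepsilon)=\sqrt\varepsilon .$$
The norm of $h$ is $\sqrt{8\varepsilon}$, so the projections differ by at least a constant. On the other hand, $\delta=\varepsilon/64$, $\|\zeta\|_\infty=8\varepsilon$ and $\|\zeta\|\asymp\varepsilon^{3/2}$. ∎

### A.3 Proofs in Section 5

**Proof of Lemma 5.1.** For $|t|\le r/5$, the right side of (5.1) differs from $e^t$ by at most
$$e^{|t|}(e/5)^{r+1}<e^{-|t|}.$$
It therefore has no zero in that disc, and $|w_i|\le5/r$. Taking logarithms in (5.1) gives $\sum_iw_i=1$ and $\sum_iw_i^j=0$ for $2\le j\le r$.

For any linear form $l$, the $j$th cumulant of $l(\sum_iw_iU_i)$ is the $j$th cumulant of $l(U_1)$ times $\sum_iw_i^j$. All cumulants, and hence all moments, of orders $1,\dots,r$ vanish. Powers of linear forms span the homogeneous polynomials of each degree. ∎

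**Proof of Theorem 5.2.**

*Step 1: exact expansion.* Write $y=z_0(1+\zeta)$ and $\tilde z=z_0(1+\xi)$. Define
$$
B(\xi)=F(\tilde z)-\langle\phi_y,\rho(\tilde z)\rangle,\qquad
B_2(\xi)=B(\xi)-B(0)-\mathbb DB(0)[\xi].
$$
Recall that $R^*\phi=\gamma$ and $\langle\phi,z_0\rangle=0$. Subtracting $\Psi(P)+\langle\phi,\bar z\rangle$ from (5.2) therefore leaves the real part of
$$
\langle\phi_y-\phi,\bar z-z_0\rangle-\langle R^*(\phi_y-\phi),\tilde z-z_0\rangle+B_2(\xi).
\tag{A.6}
$$

*Step 2: sampling errors.* Each entry of $\zeta$ or $\xi$ is centered and has second absolute moment at most $K/(n\delta)$. Consequently, $\|\zeta\|_\mu$ and $\|\xi\|_\mu$ are $O_p\{(n\delta)^{-1/2}\}$.

There are at most $m/\delta$ entries. Bernstein's inequality, applied to real and imaginary parts, gives
$$
\Pr(\|\xi\|_\infty>x)\le\frac{4m}{\delta}\exp\Bigl\{-\frac{n\delta x^2}{K(1+x)}\Bigr\}.
\tag{A.7}
$$
The same holds for $\zeta$. Both lie in the polydisc of Proposition 3.2 with probability tending to one.

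*Step 3: the remainder.* We have $\Delta=O_p\{(n\delta^3)^{-1/2}\}=o_p(1)$. Given $y$, the first two terms of (A.6) are centered. Their variances are at most
$$K\|\phi_y-\phi\|^2/n\qquad\text{and}\qquad K\|R^*(\phi_y-\phi)\|^2/n.$$
By (3.4), both terms have the order stated in (5.3). For the last term, (3.2) and (2.4) give
$$
|B_2(\xi)|\le K\bigl(1+\delta^{-1/2}\|\phi_y\|\bigr)\|\xi\|_\mu^2
=O_p\Bigl(\frac{\sigma+\sqrt\delta}{n\delta^{3/2}}\Bigr).
$$
Averaging over the two halves proves the first expansion. Only $\sum_iw_i=1$ and $|w_i|\le K/n$ were used, so equal weights are also allowed.

*Step 4: studentization.* The $L_2(y)$ norm of $\phi_y$ differs from that of $\phi$ by at most $2\|\phi_y-\phi\|$. Moreover,
$$E|\langle\phi^2,y-z_0\rangle|\le K\sigma^2/\sqrt{n\delta}.$$
These bounds prove the second expansion. Finally, $\|\phi\|_\infty/(\sigma\sqrt n)\le K/\sqrt{n\delta}\to0$, so Lindeberg's theorem applies. ∎

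**Proof of Corollary 5.3.** Use (A.6) with $\tilde z=y$ and with $\bar z$ computed from the whole sample. Because $\rho(y)=y$ and $\langle\phi_y,y\rangle=0$, formula (5.2) becomes the coherent one-step estimator.

On fixed state spaces, $\|\bar z/z_0-1\|=O_p(n^{-1/2})$. Also, (2.4) gives $\|\zeta\|_\infty=O_p\{(n\delta)^{-1/2}\}$. Step 3 above applies, with Cauchy–Schwarz replacing the conditional variance calculation.

Now let $\widehat P$ maximize the likelihood over the closure of the model. Then
$$
\mathrm{KL}(\mathbb P_n\|\widehat P)\le\mathrm{KL}(\mathbb P_n\|P)=O_p(1/n),
$$
since the latter divergence is bounded by a chi-square divergence with mean at most $|\mathcal X_V|/n$. The Hellinger distances between $\widehat P$ and $P$, and between their family margins, are thus $O_p(n^{-1/2})$. As $n\delta\to\infty$, we obtain $y>0$ with probability tending to one and $\|y/z_0-1\|=O_p(n^{-1/2})$.

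When $y>0$, the factorization into the family conditionals of (2.2) passes to the limit. Hence $\widehat P$ is positive, and it satisfies (2.1) by continuity. Its likelihood equations give $\mathbb P_n\phi_{\widehat P}=0$, so the one-step correction vanishes. ∎

**Proof of Theorem 5.4.** Sufficiency follows from Theorem 5.2. For the negative statements, we may replace $\delta_n$ by $\max(\delta_n,n^{-1/2})$, since this only shrinks the class. Put $\varepsilon=128\delta_n$.

*Step 1: incompatible expansions.* Work along a subsequence on which $n\delta_n^3$ is bounded. Let $P=P_{0,0}$ and $P'=P_{8\varepsilon,0}$, with canonical gradients $\phi,\phi'$ and bounds $\sigma^2,\sigma'^2$. By Proposition 4.1, both laws eventually belong to $\mathcal P_n$, both targets are zero, and $\sigma'\le\sigma/2$.

The chi-square divergence of $(P')^n$ from $P^n$ is bounded. Convergence to zero in probability under $P$ therefore implies the same under $P'$. An estimator efficient at both laws would force
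$$
\sqrt n\,\mathbb P_n(\phi-\phi')/\sigma\longrightarrow0\quad\text{in }P'\text{-probability}.
$$
However, $dP'/dP\ge1-8\varepsilon$, so the standard deviation of this statistic is at least $\sqrt{1-8\varepsilon}-1/2$. Its summands are bounded by $2/\sqrt{n\delta_n}\to0$. After centering and scaling it is asymptotically normal, which is a contradiction.

*Step 2: confidence intervals.* If $n\delta_n^3\to0$, choose $b\to\infty$ with $b^2n\varepsilon^3\to0$. Since $n\varepsilon^2\ge1$, we also have $b^2\varepsilon\to0$. Put
$$P^{(n)}=P_{b\varepsilon,0},\qquad u=(bn\varepsilon)^{-1/2}.$$
By Proposition 4.1, $P^{(n)}$ and $P_{0,u}$ eventually belong to $\mathcal P_n$. Their $n$-fold products are both at total variation distance $o(1)$ from $P_{0,0}^n$.

Under $P^{(n)}$, a uniformly valid interval must therefore contain both $0$ and $u$ with probability at least $1-2\alpha-o(1)$. Finally,
$$u\sqrt n/\sigma(P^{(n)})\ge\sqrt{b/8}\to\infty.\qquad∎$$

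**Proof of Theorem 5.5(1).** In this proof, constants may also depend on $\kappa$.

*Step 1: stronger domination.* Let $\nu$ be the product of the marginals of $P$, and let $E_S$ average the coordinates in $S$ under $\nu$. Define
$$\mathcal Af=\sum_{S\subseteq V}E_S|f|,$$
with $\mathcal Au=\mathcal A[u]$ for a tuple. On nonnegative functions, $\mathcal A$ is symmetric under $\nu$, dominates the identity, and satisfies $\mathcal A^2\le K\mathcal A$. It is bounded in $L_2(\nu)$ and $L_\infty$.

By (2.1)–(2.2), every $q_S$ is within a constant factor of $\nu_S$. The same then holds for every $M_S$. Each weighted average used in the proof of Proposition 3.2 is thus bounded entrywise by $KE_v$ for the relevant coordinate $v$. So is each substitution, because assigned values have probability at least $1/\kappa$.

It follows that (A.1) holds with $\mathcal A$ in place of $T$. The majorant is $z_0$ for $\rho$ and $1$ for $F$. In particular, $\|R\|\le K$ and $\sigma\le\|\gamma\|\le K$.

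*Step 2: the pilot.* Formula (A.3) and duality now give
$$
\|(G_y-G)f\|\le K\|\mathcal A\zeta\cdot\mathcal Af\|_{L_2(\nu)},\qquad
\|\gamma(y)-\gamma\|\le K\|\zeta\|.
$$
The pointwise second moment of $\mathcal A\zeta$ is at most $K/(n\delta)$. For large $K_0$, (A.7) places $\zeta$ in the polydisc with probability tending to one. The first identity in (A.4) therefore gives
$$\|\phi_y-\phi\|=O_p\{(n\delta)^{-1/2}\}.$$
The first two terms of (A.6) are $O_p\{1/(n\sqrt\delta)\}$. The assertion about $\widehat\sigma$ follows as in Theorem 5.2.

It remains to bound $B_2(\xi)$. Condition on a pilot with $\|\phi_y\|\le K$. On the polydisc, $|B|\le K$ and
$$
|\mathbb D^2B[u,u']|\le K\nu(\Gamma\cdot\mathcal Au\cdot\mathcal Au'),
\qquad \Gamma=\mathcal A(1+[\phi_y]),\quad \nu(\Gamma^2)\le K.
\tag{A.8}
$$

*Step 3: the bias.* Put $U=2\|\xi\|_\infty/c$ and $\mathcal E=\{U\le1\}$. By (A.7),
$$\Pr(U>x)\le Kn\,e^{-\lambda x}\qquad(x\ge1),$$
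where $\lambda=n\delta/K_1$ for a constant $K_1\ge3$.

Let $\ell=\lfloor\lambda/2\rfloor$, and let $B_{2,\ell}$ be the sum of the Taylor terms of $B$ of degrees $2,\dots,\ell$. Lemma 5.1 gives $EB_{2,\ell}(\xi)=0$. Cauchy's estimate bounds the term of degree $j$ by $K(U/2)^j$. Hence
$$
|B_2-B_{2,\ell}|\le K2^{-\ell}\ \text{ on }\mathcal E,\qquad
|B_{2,\ell}|\le KU^\ell\ \text{ on }\mathcal E^c .
$$
Integrating the tail bound and using $x^{\ell-1}\le e^{\ell(x-1)}$ gives $E(U^\ell\mathbf 1_{\mathcal E^c})\le Kn\,e^{-\lambda}$. For sufficiently large $K_0$,
$$
|E\{B_2(\xi)\mathbf 1_{\mathcal E}\}|+\Pr(\mathcal E^c)\le n^{-4}.
\tag{A.9}
$$

*Step 4: the variance.* Let $\mathbf 1_x$ be the tuple of family point masses of $x$. Put
$$\eta_i=w_i\mathbf 1_{X_i}/z_0,\qquad \xi^{(i)}=\xi-\eta_i.$$
Then $\xi^{(i)}$ is independent of $X_i$, and its entries have second moments at most $K/(n\delta)$. Also, $\|\eta_i\|_\infty\le K/(n\delta)\le c/4$ for large $n$. For every $f\ge0$,
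$$\nu(f\,\mathcal A\eta_i)\le(K/n)\,\mathcal Af(X_i).$$

Set $W=B_2(\xi)\mathbf 1_{\mathcal E}$ and $W_i=B_2(\xi^{(i)})\mathbf 1\{\|\xi^{(i)}\|_\infty\le3c/4\}$. Both are bounded by $K$. On $\mathcal E$, inequality (A.8) and $\mathbb DB_2(0)=0$ give
$$
|W-W_i|\le\frac Kn\,\mathcal A\Bigl\{\Gamma\Bigl(\mathcal A\xi^{(i)}+\frac1{n\delta}\Bigr)\Bigr\}(X_i).
$$
Square this bound, integrate first over $X_i$ using $p\le\kappa\nu$, and then integrate over the other observations. Together with (A.9), this yields
$$E|W-W_i|^2\le K/(n^3\delta).$$
The Efron–Stein inequality [5] gives
$$\operatorname{Var}W\le\sum_iE|W-W_i|^2\le K/(n^2\delta).$$
Combining this with (A.9) proves $B_2(\xi)=O_p\{1/(n\sqrt\delta)\}$. The normal limit follows as in Theorem 5.2. ∎

**Proof of Theorem 5.5(2).** We use the moment-matching method of [9], which was applied to treatment effects in [18].

*Step 1: a submodel.* Let $W$ be uniform. Given $W=w$, assign to $(A,Y)=(1,1),(1,0),(0,0),(0,1)$ the probabilities
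$$
\frac18,\qquad \frac38-\frac{t_w}2,\qquad \frac{1+t_w}4,\qquad \frac{1+t_w}4,
\qquad t_w\in[0,1/2].
$$
The conditional probabilities of $A$ given $W$, and of $Y$ given $(A,W)$, lie in $[1/4,3/4]$. Hence the dependence is at most $9$, and $\delta\ge1/(8k)$. The target is
$$\Psi=\frac1k\sum_wf(t_w),\qquad f(t)=\frac1{4(1-t)}.$$

*Step 2: two priors.* Let $\ell=\lceil(\beta/8)\log n\rceil$. Draw the $t_w$ independently as $N/(2\ell)$, where $N$ is binomial$(\ell,1/2)$ conditioned to be even under one prior and odd under the other.

For any function, the difference between its two expectations is, up to sign, $2^{1-\ell}$ times its $\ell$th forward difference at zero with step $1/(2\ell)$. The priors therefore agree on polynomials of degree below $\ell$. Since $f^{(\ell)}\ge\ell!/4$, the prior means of $\Psi$ differ by at least
$$
2^{1-\ell}(2\ell)^{-\ell}\,\ell!/4\ge e^{-4\ell}\ge e^{-4}n^{-\beta/2}.
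$$
Under either prior, the standard deviation of $\Psi$ is at most $k^{-1/2}=o(n^{-\beta/2})$.

*Step 3: indistinguishability.* The likelihood is a product over $w$ of polynomials in $t_w$, each of degree at most the number of observations with $W=w$. The two mixtures thus agree on every sample in which all these counts are below $\ell$. Under either mixture, the remaining samples have probability at most
$$
k\binom n\ell k^{-\ell}\le\frac{n(n/k)^{\ell-1}}{\ell!}
\le n\,e^\ell(8c_\beta/\beta)^{\ell-1}.
$$
This tends to zero when $c_\beta$ is sufficiently small.

Suppose an estimator had error below $n^{-\beta}$ with probability greater than $2/3$ at every law. Comparing it with the midpoint of the two prior means would distinguish the mixtures with both error probabilities at most $1/3+o(1)$. Their total variation distance tends to zero, so this is impossible. ∎
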